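# Strongly Monotone Convex Regularization of Equilibrium Problems on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear space, the proximal regularization term of an equilibrium problem is convex in its second variable and strongly monotone. We ask whether both properties can be kept on an Hadamard manifold without changing the resolvent. We show that the Busemann term is strongly monotone only on flat manifolds. On hyperbolic space we construct an explicit convex term with modulus $1/4$ and prove that this constant is optimal. A positive modulus is also attainable in pinched negative curvature and on every symmetric Hadamard manifold. On the $n\times n$ positive definite matrices, the best modulus lies between $c/(n\log n)$ and $2/n$, where $c>0$ is an absolute constant.

## 1 Introduction

Equilibrium problems give a common language for minimization, variational inequalities and noncooperative games; see Blum and Oettli [6]. In linear spaces, the proximal methods of Moudafi [18] and of Combettes and Hirstoaga [9] add to the bifunction the term $\langle z-x,y-z\rangle$, where $x$ is the current iterate. This term preserves convexity in $y$, and it turns a monotone problem into a strongly monotone one.

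Let $C$ be a nonempty closed convex subset of an Hadamard manifold $\mathbb M$, with convexity always understood along geodesics. Given $F\colon C\times C\to\mathbb R$, $x\in C$, $\lambda>0$ and a regularization term $R$ depending on $x$, the proximal subproblem reads
$$
\text{find } z\in C \text{ such that } \lambda F(z,y)+R(z,y)\ge 0 \text{ for all } y\in C. \tag{1}
$$

Three terms have been used in (1). In 2012, Colao et al. [8] chose
$$E_x(z,y)=-\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle .$$
It is $1$-strongly monotone, but in general it is not convex in $y$; see Kristály et al. [17]. Bento et al. [3] worked, up to a constant factor, with
$$Q_x(z,y)=\tfrac12\big(d^2(y,x)-d^2(z,x)\big);$$
see also Kimura and Kishi [16]. This term is convex in $y$, but $Q_x(z,y)+Q_x(y,z)=0$. In 2022, Bento, Cruz Neto and Melo [2] proposed the Busemann term
$$B_x(z,y)=d(z,x)\,b_{\gamma_{z,x}}(y),$$
which is convex in $y$ and equals $\langle z-x,y-z\rangle$ in Euclidean space.

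Sharma, Gautam and Reich [20] proved that $E_x\le B_x\le Q_x$ and that $B_x$ and $Q_x$ give the same solution of (1). They also observed that the two formulations may cost different amounts to solve. Their experiments solve (1) by a method of Khammahawong et al. [15] designed for strongly pseudomonotone bifunctions. Later, Sharma and Reich [21] studied Bregman terms, for which the convexity of certain sublevel sets is imposed as a hypothesis.

Since different terms can produce one resolvent, the work [20] suggests a question. *Is there a term that produces this resolvent and is both convex and strongly monotone, and how large can its modulus be?* We know of no earlier treatment of it. The results of this paper are the following.

1. The Busemann term is strongly monotone, or even strongly pseudomonotone, only if $\mathbb M$ is flat (Theorem 6).
2. On the hyperbolic space $\mathbb H^N$, $N\ge2$, the best modulus is exactly $1/4$. It is attained by an integral of distances to half-spaces (Theorems 8 and 9).
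3. The best modulus is positive in pinched negative curvature and on every symmetric Hadamard manifold (Theorem 13 and Corollary 14).
4. On the $n\times n$ positive definite matrices, it has order $1/n$ up to one logarithmic factor (Theorems 10 and 13). Hence no positive constant serves all Hadamard manifolds.

## 2 Preliminaries

We refer to [7, 13] for the geometry of Hadamard manifolds. Throughout, $x\in\mathbb M$ is fixed, and
$$r(y)=d(y,x),\qquad q(y)=\tfrac12r^2(y).$$
Thus $\operatorname{grad}q(y)=-\exp_y^{-1}x$ and $\operatorname{Hess}q\ge1$, where bounds on Hessians refer to their eigenvalues. For $z\ne x$, we denote by $u\mapsto z_u$ the unit-speed geodesic with $z_0=x$ and $z_{r(z)}=z$. We write $a_+=\max\{a,0\}$.

The Busemann function of a unit-speed ray $\gamma$ is $b_\gamma(y)=\lim_{t\to\infty}[d(y,\gamma(t))-t]$. The ray from $z$ through $x$ is denoted by $\gamma_{z,x}$, and we set $B_x(x,\cdot)=0$.

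**Definition 1.** A bifunction $R$ is *$\alpha$-strongly monotone* if $R(z,y)+R(y,z)\le-\alpha d^2(z,y)$ for all $z,y$. It is *monotone* if this holds with $\alpha=0$. It is *$\beta$-strongly pseudomonotone* if $R(z,y)\ge0$ implies $R(y,z)\le-\beta d^2(z,y)$. When the modulus is omitted, some positive modulus is meant.

**Lemma 1** ([14]). *Let $\gamma$ be a unit-speed geodesic line and let $b$ be the Busemann function of $t\mapsto\gamma(-t)$. Then $b$ is of class $C^2$. For each $s\in\mathbb R$ and $w\perp\gamma'(s)$, there is a unique Jacobi field $J$ along $\gamma$ with $J(s)=w$ that is bounded as $t\to-\infty$. This field is normal to $\gamma$, its norm is convex and nondecreasing, and $\operatorname{Hess}b(w,w)=\langle J'(s),J(s)\rangle$.*

**Lemma 2** ([7, Section III.H.1]). *Suppose that the sectional curvature of $\mathbb M$ is at most $-1$, and put $(y|z)=\frac12(r(y)+r(z)-d(y,z))$. There is an absolute constant $c_0$ such that:*

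*(i) $(y|z)\ge\min\{(y|w),(w|z)\}-c_0$;*

*(ii) $d(y_u,z_u)\le c_0$ for $0\le u\le(y|z)$;*

*(iii) if $r(y)=r(z)$, the midpoint of $[y,z]$ is within $(y|z)+c_0$ of $x$.*

Let $\mathbb P_n$ be the manifold of real symmetric positive definite $n\times n$ matrices with the Riemannian norm $\|y^{-1/2}Vy^{-1/2}\|_2$ at $y$. For matrices, $\|\cdot\|_p$ is the Schatten norm. Congruences act transitively on $\mathbb P_n$ by isometries. Let $\mu(y,z)\in\mathbb R^n$ list the logarithms of the eigenvalues of $z^{-1}y$ in nonincreasing order, and put $d_p(y,z)=\|\mu(y,z)\|_p$. Then $d=d_2$.

**Lemma 3** (see [4], [5, Chapter 6] and [13]). *The following hold on $\mathbb P_n$ for $p\in\{1,2,\infty\}$.*

*(i) $d_p$ is the length metric of the norm $\|y^{-1/2}Vy^{-1/2}\|_p$, and Riemannian geodesics are shortest paths for it.*

*(ii) $\|\mu(y,z)-\mu(y',z)\|_p\le d_p(y,y')$.*

*(iii) The function $(\mu_1+\dots+\mu_j)(\cdot,z)$ is convex, and it is affine for $j=n$.*

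*(iv) The eigenvalues of $\operatorname{Hess}\frac12d^2(\cdot,z)$ at $y$ are of the form $\theta\coth\theta$ with $\theta=\frac12|\mu_a(y,z)-\mu_b(y,z)|$, read as $1$ when $\theta=0$.*

We now define the class of terms to be compared.

**Definition 2.** A *regularizer* centred at $x$ is a bifunction $R\colon\mathbb M\times\mathbb M\to\mathbb R$ such that:

- (R1) $R$ is monotone and $R(z,z)=0$ for all $z$;
- (R2) $R(z,\cdot)$ is convex for all $z$;
- (R3) $R\ge E_x$.

We denote by $\alpha(\mathbb M,x)$ the supremum of all $\alpha\ge0$ for which an $\alpha$-strongly monotone regularizer exists. If $\mathbb M$ is homogeneous, we write $\alpha(\mathbb M)$.

Both $B_x$ and $Q_x$ are regularizers, because $E_x\le B_x\le Q_x$. On a line through $x$ we have $E_x(z,y)+E_x(y,z)=-d^2(z,y)$. Hence $0\le\alpha(\mathbb M,x)\le1$, and $\alpha(\mathbb R^N)=1$. By (R1) and (R3), every regularizer satisfies
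$$E_x(z,y)\le R(z,y)\le-E_x(y,z). \tag{2}$$

Let $J_\lambda^F(x)$ be the Busemann resolvent, that is, the solution set of (1) with $R=B_x$. The next proposition extends the equivalence found in [20]. It shows that (R3) says exactly that the resolvent is unchanged.

**Proposition 4.** *Let $R$ satisfy (R1) and (R2). Then (R3) holds if and only if the solution set of (1) equals $J_\lambda^F(x)$ for every closed convex $C\ni x$, every $\lambda>0$, and every monotone $F$ that vanishes on the diagonal and is convex in its second variable.*

*Proof.* Assume (R3), and let $\gamma(t)=\exp_z(tv)$. By (2),
$$t\,(q\circ\gamma)'(0)\le R(z,\gamma(t))\le t\,(q\circ\gamma)'(t).$$
So $R(z,\cdot)$ and $q$ have the same directional derivatives at $z$. A point $z\in C$ solves (1) exactly when it minimizes the convex function $\lambda F(z,\cdot)+R(z,\cdot)$ on $C$. This depends only on the one-sided derivatives at $z$ along segments in $C$. Thus all regularizers give the same solution set as $B_x$.

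Conversely, fix $z$ and put $p=\exp_z(-\exp_z^{-1}x)$ and $f=\frac12d^2(\cdot,p)$. Take $C=\mathbb M$ and $F(w,y)=f(y)-f(w)$. Since $\operatorname{grad}(f+q)(z)=0$, the first part gives $z\in J_1^F(x)$. By hypothesis, $z$ minimizes $f+R(z,\cdot)$. Hence the derivative of $R(z,\cdot)$ at $z$ in the direction $\exp_z^{-1}y$ is at least $E_x(z,y)$, and convexity yields (R3). ∎

**Lemma 5.** *If $R$ is a regularizer and $r(z)\le\varrho$, then $R(z,\cdot)$ is $12\varrho$-Lipschitz on the ball $\{r\le\varrho\}$.*

*Proof.* By (2), $|R(z,\cdot)|\le6\varrho^2$ on $\{r\le2\varrho\}$. Prolong a segment of the smaller ball by length $\varrho$. By convexity, the difference quotient over the segment is at most that over the prolongation, which is at most $12\varrho$. ∎

**Remark 1.** Rescaling the metric does not change $\alpha(\mathbb M,x)$. A regularizer restricts to a regularizer on any complete totally geodesic submanifold through $x$. On a product, the sum of $\alpha$-strongly monotone regularizers of the factors is an $\alpha$-strongly monotone regularizer.

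## 3 Busemann and half-space regularization terms

In this section we show that the Busemann term loses strong monotonicity in the presence of any curvature. We then replace it on hyperbolic space.

**Theorem 6.** *Let $\mathbb M$ be an Hadamard manifold and let $x\in\mathbb M$. The following are equivalent:*

*(i) $B_x$ is strongly monotone on $\mathbb M$;*

*(ii) $B_x$ is strongly pseudomonotone on $\mathbb M$;*

*(iii) $\mathbb M$ is flat.*

*Proof.* The implications (iii)$\Rightarrow$(i)$\Rightarrow$(ii) are immediate.

We first compare two Hessians, in the notation of Lemma 1. Let $0<a\le T$ and $\chi(t)=\min\{1,(t-s+T)/a\}$. By the Jacobi equation, the integrand of the index form of $\chi J$ on $[s-T,s]$ equals
$$(\chi')^2\|J\|^2+\big(\chi^2\langle J,J'\rangle\big)'.$$
The index lemma therefore gives the second inequality in
$$
0\le \operatorname{Hess}d(\cdot,\gamma(s-T))(w,w)-\operatorname{Hess}b(w,w)\le\frac1{a^2}\int_{s-T}^{s-T+a}\|J\|^2\,dt. \tag{3}
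$$
The first holds because $d(\cdot,\gamma(s-T))-b$ has a minimum at $\gamma(s)$.

For $a=T$, the right side of (3) is at most $\|w\|^2/T$. Both Hessians annihilate $\gamma'(s)$. So $\operatorname{Hess}b$, as a function of the unit vector $\gamma'(s)$, is a uniform limit of continuous functions. The direction at $y$ of the ray asymptotic to $\gamma_{p,x}$ is continuous in $(p,y)$ for $p\ne x$. Consequently, so is the Hessian of $B_x(p,\cdot)$ at $y$.

Now assume (ii) with modulus $\beta>0$. Let $\gamma(0)=x$, let $J$ be a field as in Lemma 1, and put $z=\gamma(s)$ and $w=J(s)$. Choose a $C^1$ curve $y(\varepsilon)$ in the horosphere $\{B_x(z,\cdot)=0\}$ with $y(0)=z$ and $y'(0)=w$. The bifunction $G=Q_x-B_x$ satisfies
$$G(z,y(\varepsilon))+G(y(\varepsilon),z)=-B_x(y(\varepsilon),z)\ge\beta\, d^2(z,y(\varepsilon)).$$
Each $G(p,\cdot)$ vanishes at $p$ together with its gradient. Taylor's formula and the continuity just proved give, for $s>0$,
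$$
\beta\|J(s)\|^2\le\operatorname{Hess}G(z,\cdot)(w,w)=s\,(\operatorname{Hess}r-\operatorname{Hess}b)(w,w). \tag{4}
$$
By (3) with $T=s\ge1$ and $a=1$, the right side is at most $s\int_0^1\|J\|^2\,dt$. Thus the convex nondecreasing function $\|J\|$ is $O(\sqrt s)$, and so it is constant.

Since $(\|J\|^2)''\ge2\|J'\|^2$ in nonpositive curvature, $J$ is parallel. These fields span the normal spaces of $\gamma$. Hence the curvature term in the Jacobi equation vanishes along every geodesic through $x$, and $\exp_x$ is an isometry. ∎

For the rest of this section let $\mathbb M=\mathbb H^N$, with curvature $-1$. For $z\ne x$, let $H_z(u)$ be the set of points whose nearest point on the line $v\mapsto z_v$ has parameter at most $u$. This is a closed half-space bounded by a totally geodesic hyperplane, so it is convex.

**Definition 3.** The *half-space term* is given by $R_x(x,\cdot)=0$ and
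$$
R_x(z,y)=\int_0^{d(z,x)}d\big(y,H_z(u)\big)\,du-\tfrac12d^2(z,x)\qquad\text{for } z\ne x. \tag{5}
$$

**Remark 2.** In Euclidean space, the integral in (5) equals $q(y)-\frac12d^2(y,[x,z])$, which is the convex function that Asplund [1] associated with the set $[x,z]$. Distances to totally geodesic subspaces were used to build convex functions on $\mathbb H^N$, for another purpose, by Criscitiello and Boumal [11].

The modulus of (5) rests on the following trigonometric estimate.

**Lemma 7.** *Let $y,z\in\mathbb H^N\setminus\{x\}$, and suppose that the cosine $c$ of their angle at $x$ is positive. Put*
$$h(u)=\operatorname{artanh}(c\tanh u),\qquad g(u,v)=u-\min\{v,h(u)\},\qquad\Delta(u,v)=d(z_u,y_v).$$
*Then $\frac14\,\partial_u\Delta^2(u,v)\le g(u,v)$ whenever $0<v\le u$.*

*Proof.* Fix $u$. By the law of cosines,
$$f(v):=\partial_u\cosh\Delta(u,v)=\sinh u\cosh v-c\cosh u\sinh v\ge\sinh(u-v)\ge0 .$$
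We claim that $f(v)\le\sinh 2g$, where $g=g(u,v)$.

If $v\le h(u)$, then $g=u-v$ and $c\ge\tanh v/\tanh u$. Hence
$$
f(v)\le\cosh u\cosh v\,\frac{\tanh^2u-\tanh^2v}{\tanh u}\le2\cosh u\cosh v\,(\tanh u-\tanh v)=2\sinh g\le\sinh2g .
$$
On the interval $h(u)\le v\le u$, the number $g=u-h(u)$ is constant, and $f$ is convex because $f''=f\ge0$. The left endpoint has just been treated. At the right endpoint,
$$
f(u)=\cosh^2u\,\big(\tanh u-\tanh h(u)\big)=\sinh g\,\big(\cosh g+\tanh h(u)\sinh g\big)\le\sinh2g .
$$
This proves the claim.

If $\Delta=0$, then $\partial_u\Delta^2=0$. Otherwise $\theta=\partial_u\Delta$ lies in $[0,1]$, and
$$\sinh(\theta\Delta)\le\theta\sinh\Delta=f(v)\le\sinh2g.$$
Thus $\frac14\partial_u\Delta^2=\frac12\theta\Delta\le g$. ∎

**Theorem 8.** *For every $x\in\mathbb H^N$, the half-space term $R_x$ is a $\frac14$-strongly monotone regularizer.*

*Proof.* The distance to a closed convex set is convex, which gives (R2). For $u<r(z)$, the function $d(\cdot,H_z(u))$ has value $r(z)-u$ and gradient $\operatorname{grad}r(z)$ at $z$. Hence $R_x(z,z)=0$, and
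$$d(y,H_z(u))\ge r(z)-u+\langle\operatorname{grad}r(z),\exp_z^{-1}y\rangle.$$
Integration in $u$ gives (R3).

Let $s=r(z)$ and $t=r(y)$, and assume by symmetry that $s\ge t$. If $t=0$, or if the angle at $x$ is at least $\pi/2$, then both integrals vanish. In that case
$$R_x(z,y)+R_x(y,z)=-\tfrac12(s^2+t^2)\le-\tfrac14(s+t)^2\le-\tfrac14d^2(z,y).$$

Otherwise we use the notation of Lemma 7. The nearest point to $y_v$ on the line through $x$ and $z$ is $z_{h(v)}$, and $h$ is increasing with $h(v)\le v$. Travelling from $y$ towards $x$, we see that $d(y,H_z(u))$ is at most the length of the interval $\{v\in[0,t]:h(v)>u\}$. Fubini's theorem, applied also with $y$ and $z$ interchanged, gives
$$
\int_0^sd(y,H_z(u))\,du\le\int_0^th(v)\,dv,\qquad\int_0^td(z,H_y(v))\,dv\le\int_0^s\min\{t,h(u)\}\,du .
$$
Therefore
$$
-R_x(z,y)-R_x(y,z)\ge2\int_0^tg(u,u)\,du+\int_t^sg(u,t)\,du .
$$
The function $\Delta^2$ is smooth and symmetric. By Lemma 7, the first term on the right is at least $\frac14\Delta^2(t,t)$, and the second is at least $\frac14\big(\Delta^2(s,t)-\Delta^2(t,t)\big)$. These bounds add up to $\frac14d^2(z,y)$. ∎

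**Remark 3.** By Proposition 4, using $R_x$ in either algorithm of [20] on $\mathbb H^N$ leaves the exact iterates unchanged. The bifunction in every subproblem (1) becomes $\frac14$-strongly monotone, for every $\lambda>0$ and every feasible set, bounded or not.

## 4 Best moduli in negative curvature and on positive definite matrices

In this section we estimate $\alpha(\mathbb M,x)$ from both sides. We assume no regularity of a regularizer in its first variable.

### 4.1 Upper bounds

The first proof uses Gromov's approximation of finite configurations by trees.

**Theorem 9.** *Let $\mathbb M$ be an Hadamard manifold of dimension at least two whose sectional curvature is bounded above by a negative constant. Then $\alpha(\mathbb M,x)\le\frac14$ for every $x$. In particular, $\alpha(\mathbb H^N)=\frac14$ for all $N\ge2$.*

*Proof.* Rescale so that the curvature is at most $-1$, and let $R$ be an $\alpha$-strongly monotone regularizer. Fix $m\ge2$ and let $L\to\infty$. Implied constants may depend on $m$ but not on $L$.

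We construct points $z^\omega$ on the sphere $\{r=mL\}$, indexed by the words
$$\omega=(\omega_0,\dots,\omega_{m-1})\in\{0,1,2\}\times\{0,1\}^{m-1},$$
such that
$$
(z^\omega|z^{\omega'})=jL+O(1)\quad\text{if } j \text{ is the first index with }\omega_j\ne\omega'_j. \tag{6}
$$
Start with three points whose directions at $x$ make pairwise angles $2\pi/3$. Comparison with $\mathbb H^2$ shows that their products are $O(1)$.

At stage $j=1,\dots,m-1$, for each word $\nu$ of length $j$, put $z^{\nu0}=z^\nu$ and choose $z^{\nu1}$ on the sphere with $(z^\nu|z^{\nu1})=jL$. This is possible because the sphere is connected and $(z^\nu|\cdot)$ takes the values $0$ and $mL$ on it. The products created at earlier stages are at most $(j-1)L+O(1)$. By Lemma 2(i), they change by only $O(1)$ when points are replaced by their new partners. This proves (6).

For $1\le i\le m$, let $p_i^\omega$ be the point of $[z^\omega,x]$ at distance $iL$ from $z^\omega$. Let $\phi_i$ be the average over $\omega$ of $L^{-2}R(z^\omega,p_i^\omega)$. By (R3), $\phi_1\ge-m$.

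Fix $i<m$, and let $\bar\omega$ be obtained from $\omega$ by switching the letter $\omega_{m-i}$. By (6) and Lemma 2(ii),
$$d(z^\omega,z^{\bar\omega})=2iL+O(1),\qquad d(p_k^\omega,p_k^{\bar\omega})=O(1)\quad\text{for }k=i,\,i+1.$$
Convexity along $[z^{\bar\omega},x]$ gives
$$R(z^\omega,p_i^{\bar\omega})\le\frac1{i+1}R(z^\omega,z^{\bar\omega})+\frac i{i+1}R(z^\omega,p_{i+1}^{\bar\omega}).$$
By Lemma 5, replacing $p_k^{\bar\omega}$ with $p_k^\omega$ costs $O(L)$. Since $\omega\mapsto\bar\omega$ is an involution, strong monotonicity bounds the average of $R(z^\omega,z^{\bar\omega})$ above by $-2\alpha i^2L^2+O(L)$. Averaging and dividing by $iL^2$, we obtain
$$
\frac{\phi_{i+1}}{i+1}\ge\frac{\phi_i}{i}+\frac{2\alpha i}{i+1}-O(1/L). \tag{7}
$$

Finally, let $\omega^\pm$ be obtained by adding $\pm1$ to $\omega_0$ modulo $3$. By Lemma 2(iii), the midpoint of $[z^{\omega^+},z^{\omega^-}]$ is within $O(1)$ of $x=p_m^\omega$. Hence
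$$R(z^\omega,x)\le\tfrac12\big(R(z^\omega,z^{\omega^+})+R(z^\omega,z^{\omega^-})\big)+O(L).$$
The average of $R(z^\omega,z^{\omega^-})$ equals that of $R(z^{\omega^+},z^\omega)$, so $\phi_m\le-2\alpha m^2+O(1/L)$. Summing (7) and letting $L\to\infty$ gives
$$2\alpha\Big(m+\sum_{i=1}^{m-1}\frac i{i+1}\Big)\le m.$$
Letting $m\to\infty$ yields $\alpha\le\frac14$. The last assertion follows from Theorem 8. ∎

On $\mathbb P_n$, one can compose $n-1$ plane rotations. Their costs in (R3) add up, while the squared distance travelled grows quadratically in $n$.

**Theorem 10.** *For every $n\ge2$, we have $\alpha(\mathbb P_n)\le2/n$.*

*Proof.* Take $x=I$, and let $R$ be an $\alpha$-strongly monotone regularizer. Put
$$R^*(z,y)=\lim_{\varepsilon\downarrow0}\ \sup_{d(z',z)<\varepsilon}R(z',y).$$
By Lemma 5, $R^*$ is locally bounded and jointly upper semicontinuous. It is convex in $y$, and $R^*\ge R$. If $z'$ and $y'$ are within $\varepsilon$ of $z$ and $y$, respectively, Lemma 5 gives
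$$R(z',y)+R(y',z)\le-\alpha d^2(z',y')+O(\varepsilon).$$
So $R^*$ is a Borel $\alpha$-strongly monotone regularizer. After averaging it over the orthogonal group, we may assume that $R(UzU^{\mathsf T},UyU^{\mathsf T})=R(z,y)$ for every orthogonal $U$.

Let $L>\log2$, $X=L\operatorname{diag}(n,n-1,\dots,1)$ and $z=e^X$. Put $X_n=X$. For $i=n-1,\dots,1$, obtain $X_i$ from $X_{i+1}$ by replacing the diagonal entries $i$ and $i+1$ with their mean. Then
$$X_{i+1}-X_i=c_i\big(e_ie_i^{\mathsf T}-e_{i+1}e_{i+1}^{\mathsf T}\big),\qquad c_i=\tfrac12(L+c_{i+1}),\qquad c_n=0.$$
Thus $0\le c_i\le L$, and (R3) gives
$$R(z,e^{X_1})\ge-\operatorname{tr}X(X-X_1)=-L\sum_{i<n}c_i\ge-(n-1)L^2 .$$

Let $G_i^\pm$ be the rotations through $\pm\pi/4$ in the coordinate plane $(i,i+1)$. Conjugating $X_{i+1}$ by them gives the two commuting matrices
$$X_i\pm c_i\big(e_ie_{i+1}^{\mathsf T}+e_{i+1}e_i^{\mathsf T}\big).$$
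Hence $e^{X_i}$ is the midpoint of the two corresponding conjugates of $e^{X_{i+1}}$. Let $\operatorname{Av}$ denote the average over the $2^{n-1}$ products $U=G_1^\pm\cdots G_{n-1}^\pm$. Applying convexity $n-1$ times, we get
$$\operatorname{Av}R(z,UzU^{\mathsf T})\ge-(n-1)L^2 .$$
Taking the means in the opposite order $i=1,\dots,n-1$ gives the same bound for the products $G_{n-1}^\pm\cdots G_1^\pm$, which are the matrices $U^{\mathsf T}$. By invariance, $R(z,U^{\mathsf T}zU)=R(UzU^{\mathsf T},z)$. Adding the two bounds, we find
$$
\alpha\operatorname{Av}d^2(z,UzU^{\mathsf T})\le2(n-1)L^2. \tag{8}
$$

For each product, $|U_{1n}|=2^{-(n-1)/2}$. So the largest entry of $\mu=\mu(U^{\mathsf T}zU,z)$ satisfies
$$\mu_1=2\log\|z^{1/2}Uz^{-1/2}\|_\infty\ge(n-1)(L-\log2).$$
Since $\sum_j\mu_j=0$, we have
$$d^2(z,UzU^{\mathsf T})=\|\mu\|_2^2\ge\frac n{n-1}\,\mu_1^2\ge n(n-1)(L-\log2)^2 .$$
Insert this in (8) and let $L\to\infty$. ∎

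### 4.2 Lower bounds

Half-spaces need not be convex outside constant curvature. We therefore subtract from $Q_x$ a sum of envelopes of Moreau type, one for each dyadic scale. The summation over scales is in the spirit of the Markov type estimates of Ding, Lee and Peres [12].

We treat two settings together.

- **Setting (N).** The curvature of $\mathbb M$ lies in $[-\kappa^2,-1]$, where $\kappa\ge1$. We put $n=1$, $\mu(y,z)=d(y,z)$, $\mathcal A=[0,\infty)$ and $\Lambda=1+2\kappa$.
- **Setting (P).** Here $\mathbb M=\mathbb P_n$ and $x=I$. We put $\mathcal A=\{\xi\in\mathbb R^n:\xi_1\ge\dots\ge\xi_n\}$ and $\Lambda=3$.

In both settings, let
$$d_p=\|\mu\|_p,\qquad\sigma(y)=\mu(y,x)\in\mathcal A,\qquad S_z(y)=\sum_j\log\cosh\frac{\mu_j(y,z)}2.$$
Then the following properties hold.

- (S1) Lemma 3(ii) holds, $d_\infty\le d$, and closed $d_\infty$-balls are compact and convex.
- (S2) We have $q=\frac12\|\sigma\|_2^2$, and $\langle\xi,\sigma(\cdot)\rangle$ is convex for each $\xi\in\mathcal A$.
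- (S3) We have $\operatorname{Hess}\frac12d^2(\cdot,w)\le\Lambda$ where $d_\infty(\cdot,w)\le2$. The function $S_z$ is smooth, and $\operatorname{Hess}S_z\le\Lambda$ everywhere.

In setting (N), (S1) and (S2) are immediate, and (S3) follows from the comparison $\operatorname{Hess}d\le\kappa\coth(\kappa d)$.

In setting (P), everything except the assertion on $S_z$ follows from Lemma 3, with summation by parts for (S2). The function $S_z(y)=\log\det\frac{y+z}2-\frac12\log\det(yz)$ is the S-divergence [22]. After a congruence we may take $y=I$. With $A=(I+z)^{-1}$, the second derivative of $S_z(e^{tV})$ at $t=0$ is then $\operatorname{tr}(AV^2)-\operatorname{tr}(AVAV)\le\|V\|_2^2$.

Fix a scale $\delta\ge1$, put $t=20n\delta$, and define the compact set
$$W(y)=\{(w,\xi)\in\mathbb M\times\mathcal A:\ d_\infty(w,y)\le2,\ \|\xi-\sigma(y)\|_\infty\le2\delta\}.$$
The next lemma says that a displacement of size $t$ makes a point almost insensitive to changes of its angular part.

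**Lemma 11.** *There is a map $\Pi\colon\bigcup_yW(y)\to\mathbb M$ such that, for every $y$ and all $(w,\xi),(w',\xi')\in W(y)$,*
$$
d_\infty(\Pi(w,\xi),y)\le t,\qquad d_1\big(\Pi(w,\xi),\Pi(w',\xi')\big)\le\|\xi-\xi'\|_1+\delta^{-1}d_1(w,w'). \tag{9}
$$

*Proof.* On $W(y)$ we have $\|\xi-\sigma(w)\|_\infty\le4\delta$. Since $W(y)$ is a product of convex sets, we may vary $\xi$ and $w$ separately, moving $w$ along a geodesic.

*Setting (N).* Put $\eta=(\xi-12\delta)_+$, so that $0\le r(w)-\eta\le16\delta$. Let $\Pi(w,\xi)$ be the point of $[x,w]$ at distance $\eta$ from $x$. The first bound and the Lipschitz bound in $\xi$ follow. If $\eta=0$, then $\Pi$ does not depend on $w$. Otherwise $r(w)\ge\eta+8\delta$. By Rauch's comparison theorem, the differential of $\Pi(\cdot,\xi)$ then has norm at most
$$\frac{\sinh\eta}{\sinh r(w)}\le e^{-8\delta}\le\frac1\delta.$$

*Setting (P).* The Euclidean projection $P$ onto $\mathcal A$ preserves the sum of the coordinates and is given by the formula [19]
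$$P(v)_i=\min_{a\le i}\ \max_{b\ge i}\ \frac{v_a+\dots+v_b}{b-a+1}.$$
Thus $P$ is order preserving and nonexpansive for $\|\cdot\|_\infty$. As in Crandall and Tartar [10], it is also nonexpansive for $\|\cdot\|_1$:
$$\|Pv-Pv'\|_1\le\sum_i\big(P(v\vee v')-P(v\wedge v')\big)_i=\|v-v'\|_1.$$

Put $v=\xi+12\delta(1,2,\dots,n)$, $\eta=Pv$ and $\sigma=\sigma(w)$. Since $P\xi=\xi$, we have $\|\eta-\xi\|_\infty\le12n\delta$.

Suppose that $\eta_a>\eta_{a+1}$. We can then slightly lower $\eta_a$, or raise $\eta_{a+1}$, without leaving $\mathcal A$. Optimality gives $\eta_a\le v_a$ and $\eta_{a+1}\ge v_{a+1}$. Therefore
$$
\eta_a>\eta_{a+1}\quad\Longrightarrow\quad\sigma_a-\sigma_{a+1}\ge\eta_a-\eta_{a+1}+4\delta. \tag{10}
$$
Write $w=Ue^{\operatorname{diag}\sigma}U^{\mathsf T}$ with $U$ orthogonal, and set $\Pi(w,\xi)=Ue^{\operatorname{diag}\eta}U^{\mathsf T}$. By (10), this does not depend on the choice of $U$. We have $d_\infty(\Pi(w,\xi),y)\le12n\delta+4\delta+2\le t$. The Lipschitz bound in $\xi$ follows from that of $P$.

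Now fix $\xi$, and let $I_1,I_2,\dots$ be the successive maximal intervals of indices on which $\eta$ is constant. By (10), $\Pi(\cdot,\xi)$ is locally a matrix function whose scalar function is locally constant near the spectrum. Work in an eigenbasis of $w$, and let $\dot w=w^{1/2}Vw^{1/2}$. The Daleckii–Krein formula [4, Theorem V.3.3] shows that $V'=\Pi^{-1/2}\dot\Pi\,\Pi^{-1/2}$ has zero diagonal blocks, and that its other entries are
$$V'_{ab}=\frac{\sinh\frac12(\eta_a-\eta_b)}{\sinh\frac12(\sigma_a-\sigma_b)}\,V_{ab}.$$

Consider the block with $a\in I_l$ and $b\in I_{l+j}$, where $j\ge1$. On it, $\tau=\eta_a-\eta_b$ is constant, and $\sigma_a-\sigma_b\ge\tau+4\delta j$ by (10). Expand
$$\frac1{\sinh\frac12(\sigma_a-\sigma_b)}=2\sum_{k\ge0}e^{-(k+1/2)\sigma_a}\,e^{(k+1/2)\sigma_b}.$$
The $k$th term multiplies the block on the left and right by diagonal matrices. The product of their operator norms is at most $e^{-(k+1/2)(\tau+4\delta j)}$. Hence
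$$\|V'_{l,l+j}\|_1\le\frac{\sinh(\tau/2)}{\sinh(\tau/2+2\delta j)}\,\|V_{l,l+j}\|_1\le e^{-2\delta j}\|V_{l,l+j}\|_1 .$$
For fixed $j$, these blocks occupy distinct block rows and columns. Duality with the operator norm gives $\sum_l\|V_{l,l+j}\|_1\le\|V\|_1$. Including the transposed blocks, we obtain
$$\|V'\|_1\le\frac2{e^{2\delta}-1}\|V\|_1\le\delta^{-1}\|V\|_1.$$
Integrate along $[w,w']$ and use Lemma 3(i). ∎

Fix $z\in\mathbb M$, and define
$$h(p)=\min\Big\{nt,\ \sum_j\big(|\mu_j(p,z)|-2t\big)_+\Big\}.$$
By (S1), $h$ is $1$-Lipschitz for $d_1$. Set
$$
\Psi(y;w,\xi)=\delta\,h(\Pi(w,\xi))+\tfrac12\|\sigma(y)-\xi\|_2^2+\tfrac12d^2(y,w),\qquad D_{z,\delta}(y)=\min_{(w,\xi)\in W(y)}\Psi(y;w,\xi).
$$

**Lemma 12.** *The function $D_{z,\delta}$ has the following properties.*

*(i) $(\Lambda+1)q-D_{z,\delta}$ is convex.*

*(ii) $D_{z,\delta}(y)=0$ if $d_\infty(y,z)\le t$, and $D_{z,\delta}(y)=\delta nt$ if $d_\infty(y,z)\ge(n+3)t$.*

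*(iii) $D_{z,\delta}(y)\ge\frac1{1280n}\sum\mu_j^2(y,z)$, where the sum is over the indices with $4t\le|\mu_j(y,z)|<8t$.*

*Proof.* (i) We claim that every minimizer $(w,\xi)$ satisfies
$$\|\xi-\sigma(y)\|_\infty\le\delta,\qquad d_\infty(w,y)\le1. \tag{11}$$
Put $a_j=|\xi_j-\sigma_j(y)|$, and replace each $\xi_j$ by its nearest point in $[\sigma_j(y)-\delta,\sigma_j(y)+\delta]$. The new vector lies in $\mathcal A$. By (9), the first term of $\Psi$ rises by at most $\delta\sum(a_j-\delta)_+$. The second falls by $\frac12\sum(a_j^2-\delta^2)_+$, which is strictly more if some $a_j>\delta$.

Next put $a_j=|\mu_j(w,y)|$, and obtain $w'$ by truncating $\mu(w,y)$ to $[-1,1]$. In setting (N), this moves $w$ along $[w,y]$. In setting (P), it truncates the eigenvalues of $\log(y^{-1/2}wy^{-1/2})$. By (9), the first term of $\Psi$ rises by at most $d_1(w,w')=\sum(a_j-1)_+$. The third falls by $\frac12\sum(a_j^2-1)_+$, which is strictly more if some $a_j>1$. This proves (11).

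By (11), a minimizer $(w,\xi)$ for $y$ belongs to $W(y')$ whenever $d(y,y')\le1$. So $D_{z,\delta}\le\Psi(\cdot\,;w,\xi)$ on the unit ball about $y$, with equality at $y$. Interchanging $y$ and $y'$ shows that $D_{z,\delta}$ is locally Lipschitz. On that ball, the function
$$(\Lambda+1)q-\Psi(\cdot\,;w,\xi)=\langle\xi,\sigma(\cdot)\rangle+\big(\Lambda q-\tfrac12d^2(\cdot,w)\big)+\text{const}$$
is convex by (S2) and (S3). It lies below $(\Lambda+1)q-D_{z,\delta}$ and touches it at $y$. Thus the continuous function $(\Lambda+1)q-D_{z,\delta}$ satisfies the midpoint inequality on every segment of length at most $2$, and so it is convex.

(ii) By (9) and (S1), $\|\mu(\Pi(w,\xi),z)-\mu(y,z)\|_\infty\le t$ on $W(y)$. Hence $h\circ\Pi$ is identically $0$ on $W(y)$ in the first case and identically $nt$ in the second. The other two terms of $\Psi$ vanish at $(w,\xi)=(y,\sigma(y))$.

(iii) Let $\nu\le n$ be the number of indices in the sum. The same estimate gives $h\circ\Pi\ge\nu t$ on $W(y)$. Therefore $D_{z,\delta}(y)\ge\delta\nu t=\nu t^2/(20n)$, while the sum is at most $64\nu t^2$. ∎

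**Theorem 13.** *(i) If the sectional curvature of an Hadamard manifold $\mathbb M$ lies in $[-\kappa^2,-1]$ with $\kappa\ge1$, then, for every $x$,*
$$\alpha(\mathbb M,x)\ge\frac1{640\,(7+8\kappa)}.$$

*(ii) For every $n\ge2$,*
$$\frac1{640\,n\,\big(7+4\log_2(n+3)\big)}\le\alpha(\mathbb P_n)\le\frac2n .$$

*Proof.* Put
$$D_z=S_z+\sum_{\delta\in\{1,2,4,\dots\}}D_{z,\delta},\qquad\Theta=\Lambda+(\Lambda+1)\big(1+\log_2(n+3)\big).$$
By Lemma 12(ii), the sum is locally finite. Near a given $y$, only the terms with $t\le d_\infty(y,z)\le(n+3)t$ can be nonconstant, and there are at most $1+\log_2(n+3)$ of them. By Lemma 12(i) and (S3), $\Theta q-D_z$ is locally convex, and hence convex.

The intervals $[4t,8t)$ partition $[80n,\infty)$. For smaller values we use the inequality $\log\cosh u\ge u^2/(2+2u)$ for $u\ge0$, which follows from $\tanh u\ge u/(1+u)$. It gives $\log\cosh(\mu_j/2)\ge\mu_j^2/(328n)$ whenever $|\mu_j|<80n$. Together with Lemma 12(iii), this yields
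$$D_z(y)\ge\frac{d^2(z,y)}{1280\,n}. \tag{12}$$

Define
$$R(z,y)=q(y)-q(z)-\Theta^{-1}D_z(y).$$
It is convex in $y$. Near $z$ we have $D_z=S_z$, which vanishes at $z$ together with its gradient. So $R(z,z)=0$, and the gradient of $R(z,\cdot)$ at $z$ is $\operatorname{grad}q(z)$. Convexity now gives (R3). By (12), $R$ is strongly monotone with modulus $1/(640n\Theta)$.

Finally, $\Theta=7+8\kappa$ in setting (N), and $\Theta=7+4\log_2(n+3)$ in setting (P). The upper bound in (ii) is Theorem 10. ∎

**Corollary 14.** *Let $\mathbb M$ be a symmetric Hadamard manifold. If $\mathbb M$ is flat, then $\alpha(\mathbb M)=1$. Otherwise $0<\alpha(\mathbb M)\le\frac14$.*

*Proof.* The manifold $\mathbb M$ is the product of a Euclidean space and irreducible symmetric spaces of noncompact type. After rescaling, each of the latter is a totally geodesic submanifold of some $\mathbb P_n$. Each also contains a totally geodesic plane of constant negative curvature [13, Chapter 2]. Apply Remark 1 and Theorems 9 and 13. ∎

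## 5 An example on hyperbolic space

We compare the convex terms on hyperbolic balls, a type of feasible set used in [20]. The values below come from closed formulas.

**Example 1.** Use the hyperboloid model with the Lorentz product $\langle\cdot,\cdot\rangle$, and put $v=\exp_x^{-1}z/d(z,x)$. The outer unit normal of $H_z(u)$ is $\sinh(u)\,x+\cosh(u)\,v$. Hence (5) becomes
$$
R_x(z,y)=\int_0^{d(z,x)}\operatorname{arsinh}\big(\langle y,\ \sinh(u)\,x+\cosh(u)\,v\rangle_+\big)\,du-\tfrac12d^2(z,x),
$$
which is a one-dimensional integral in every dimension.

Let $N\ge2$, and let $C$ be the ball of radius $\varrho$ about $x$. On vectors normal to the radial direction, $\operatorname{Hess}r=\coth r$ and $\operatorname{Hess}b=1$. The derivation of (4) is local, so we may let $s\uparrow\varrho$ in it. Every modulus of strong pseudomonotonicity of $B_x$ on $C$ is therefore at most $2\varrho/(e^{2\varrho}-1)$. The moduli of strong monotonicity on $C$ compare as follows.

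| $\varrho$ | Distance term $Q_x$ | Busemann term $B_x$ | Half-space term $R_x$ |
|---|---|---|---|
| $2$ | $0$ | $\le7.5\times10^{-2}$ | $\ge1/4$ |
| $5$ | $0$ | $\le4.6\times10^{-4}$ | $\ge1/4$ |
| $10$ | $0$ | $\le4.2\times10^{-8}$ | $\ge1/4$ |

## 6 Conclusion

We characterized the monotone convex regularization terms that reproduce the Busemann resolvent and estimated how strongly monotone they can be. The Busemann term itself is strongly monotone only in flat space. On hyperbolic space the best modulus is exactly $1/4$, and the half-space term attains it. The best modulus remains positive in pinched negative curvature and on symmetric Hadamard manifolds, but on $\mathbb P_n$ it decays like $1/n$ up to a logarithm.

We have not closed this logarithmic gap, and we do not know whether $\alpha(\mathbb M,x)>0$ on every individual Hadamard manifold. The results concern the structure of the subproblems; their effect on running times was not tested.
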